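# The Exact Convergence Rate of Federated Frank-Wolfe with an Augmented Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Federated Frank-Wolfe algorithm (FedFW) of Dadras, Banerjee, Prakhya and Yurtsever solves smooth convex problems to accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ rounds. Its authors also proposed FedFW+, an augmented Lagrangian variant meant to be faster, and left its analysis open. We determine the worst-case rate of FedFW+ and find that it is slower. On domains of diameter at most $1$ and inradius at least $1/\kappa$, the worst-case residual after $t$ rounds is $\Theta(\min\{1,\kappa t^{-1/4}\})$. The lower bound uses two clients with linear losses. It implies that reaching a fixed accuracy can take a number of rounds exponential in the dimension, on problems where FedFW needs $O(1)$ rounds. We also construct a single problem in $\mathbb R^{18}$ with residual $\Theta(t^{-1/4})$ at every round. Finally, we show that dual steps of order $t^{-\alpha}$ lose the rate of FedFW for every $0\le\alpha<1/2$.

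## 1 Introduction

We study whether Lagrange multipliers improve the guarantees of the Federated Frank-Wolfe algorithm [1]. The problem is

$$
\min_{x\in\mathcal D}\ F(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

where $\mathcal D\subset\mathbb R^p$ is compact and convex, and client $i$ holds the smooth convex loss $f_i$. We write $F^*$ for the optimal value. In each round, every client makes one call to a linear minimization oracle (LMO) for $\mathcal D$ and uploads the answer.

FedFW couples the clients through a growing quadratic penalty and converges at rate $O(t^{-1/2})$. Dadras et al. [1] name this slow rate as their main limitation. They also introduce FedFW+, which adds a multiplier updated with a constant step. They describe it as empirically faster and leave its analysis to future work.

FedFW+ is modeled on the method CGAL [2], but it omits the safeguards on which the analysis of CGAL depends. To our knowledge, it was not known whether FedFW+ converges at all. We prove that it does, and we find its worst-case rate up to constants. The exponent drops from $1/2$ to $1/4$, and the rate acquires a dependence on the shape of the domain.

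Section 2 reviews related work. Section 3 gives the upper bound (Theorem 1), the matching lower bound (Theorem 2) and the fixed example (Theorem 3). Section 4 treats decaying and safeguarded dual steps. Section 5 discusses limitations. All proofs are in the appendices.

## 2 Related Work

**Frank-Wolfe methods with multipliers.** FedFW builds on the penalty method of [3]. CGAL [2] adds a multiplier and retains the rate $O(t^{-1/2})$ by restricting both the multiplier and the dual step; Section 4.2 recalls its conditions. The single-loop methods in [4, 5] use vanishing dual steps, and the recent method in [6] uses summable ones. None of these analyses covers a constant dual step without safeguards.

**Lower bounds.** Oracle lower bounds such as [7, 8] hold for whole classes of methods, so they do not separate FedFW+ from FedFW. Examples of nonconvergent iterates and of slow convergence for the classical Frank-Wolfe method appear in [9, 10].

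We prescribe a trajectory and then fit a problem to it. This is the interpolation viewpoint of [11], which was used in [12] to make the heavy-ball method cycle. The use of fresh directions to make exact subgradients behave like noise appears in [13, 14], where it costs a logarithmic factor. In our examples such directions sustain an oscillation, and the cost is polynomial.

**Averaged subgradient methods.** Frank-Wolfe methods are dual to subgradient methods [15]. For linear losses, we observe that the multipliers of FedFW+ follow the Schedule-Free method [16] on the dual problem, with a constant step; see also [17]. Our Lemma 2 adapts the Schedule-Free argument. With a constant step, that argument only keeps the error bounded. The decay comes from a second Lyapunov function, built on a filtered sequence in the spirit of the Zames–Falb multipliers used in [18].

## 3 The FedFW+ Algorithm

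We use the parameters of the convex theorem in [1], which are also those of CGAL:

$$
\eta_t=\frac{2}{t+1},\qquad \lambda_t=\lambda_0\sqrt{t+1},\qquad \lambda_0>0\ \text{ fixed}.
$$

**Algorithm 1 (FedFW+ [1]).** Start from a common point $x_i^1=x^1\in\mathcal D$ and from $y_i^1=0$. In round $t$, with $\bar x^t=\frac1n\sum_i x_i^t$ and $\sigma_t=\lambda_0$, client $i$ computes

$$
\begin{aligned}
y_i^{t+1}&=y_i^t+\sigma_t\,(x_i^t-\bar x^t),\\
g_i^t&=\tfrac1n\nabla f_i(x_i^t)+\lambda_t\,(x_i^t-\bar x^t)+y_i^{t+1},\\
s_i^t&\in\operatorname*{argmin}_{s\in\mathcal D}\ \langle g_i^t,s\rangle,\\
x_i^{t+1}&=(1-\eta_t)\,x_i^t+\eta_t\,s_i^t .
\end{aligned}
$$

Setting $\sigma_t=0$ gives FedFW.

Let $\mathcal P(\kappa)$, for $\kappa\ge1$, be the class of problems (1) with the following properties.

- Each $f_i$ is convex and $1$-smooth, and $\|\nabla f_i\|\le1$ on $\mathcal D$.
- $\mathcal D$ has diameter at most $1$ and contains a ball of radius $1/\kappa$ within its affine hull.

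Every smooth convex problem of the form (1) belongs to some $\mathcal P(\kappa)$ after rescaling.

### 3.1 Convergence Guarantees and Lower Bounds

We begin with the upper bound.

**Theorem 1.** *For every problem in $\mathcal P(\kappa)$ and every $t\ge1$, FedFW+ satisfies*

$$
F(\bar x^t)-F^*\le C\min\{1,\ \kappa\,t^{-1/4}\},\qquad \max_i\|x_i^t-\bar x^t\|\le C\,t^{-1/2},
$$

*where $C$ depends only on $n$ and $\lambda_0$.*

**Remark 1.** On the same class, FedFW has residual $O(t^{-1/2})$ with no dependence on $\kappa$ or $p$ [1, Theorem 1]. The constant in that theorem involves the norm of a dual solution. This norm is uniformly bounded, because $y_i^\star=\frac1n(\nabla F(x^*)-\nabla f_i(x^*))$ is a dual solution for any minimizer $x^*$.

Neither the exponent nor the factor $\kappa$ in Theorem 1 can be improved.

**Theorem 2.** *There are $c,\kappa_0>0$, depending only on $\lambda_0$, with the following property. For every $\kappa\ge\kappa_0$ and $T\ge2$, there are a problem in $\mathcal P(\kappa)$ and a starting point for which FedFW+ satisfies*

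$$
F(\bar x^t)-F^*\ge c\min\{1,\ \kappa\,t^{-1/4}\}\qquad\text{for all }1\le t\le T .
$$

*The problem has two clients, linear losses and dimension $p=O(\log T)$.*

For $\varepsilon<c$, the worst-case number of rounds is therefore $\Theta(\kappa^4\varepsilon^{-4})$, compared with $O(\varepsilon^{-2})$ for FedFW. Taking $\kappa=\kappa_0T^{1/4}$ shows that FedFW+ can keep a constant residual for $2^{\Omega(p)}$ rounds. Thus it has no convergence rate in terms of smoothness, gradient norm and diameter alone.

The problem in Theorem 2 depends on the horizon. The exponent $1/4$ is also attained asymptotically on one problem.

**Theorem 3.** *For every $\lambda_0>0$, there are a compact convex set $\mathcal D\subset\mathbb R^{18}$, two linear losses, a starting point and constants $c,C>0$ for which FedFW+ has bounded multipliers and*

$$
c\,t^{-1/4}\le F(\bar x^t)-F^*\le C\,t^{-1/4}\qquad\text{for all }t\ge1 .
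$$

**Remark 2.** In our examples every LMO call has a unique answer, so tie-breaking plays no role. The lower bounds also hold for every convex combination of the points uploaded up to round $t$. Returning the best iterate or averaging the iterates does not help.

### 3.2 Why the Multiplier Slows the Method Down

The following informal picture guides the constructions.

The LMO answers determine the second difference of the multiplier, so they act on it as a force. On a curved part of the boundary of $\mathcal D$, this force makes the multiplier oscillate. At frequency $\omega$, the relative damping is about $\theta=\omega\sqrt t+1/(\omega t)$, which can be as small as $t^{-1/4}$. An oscillation with residual $h$ can then be sustained by LMO errors of size $h\theta^2$.

The LMO is exact, but rapid zigzagging in other coordinates has the same effect as an error of size $\eta_t\lambda_t\approx t^{-1/2}$. This permits $h\approx t^{-1/2}\theta^{-2}$. The multiplier then has amplitude about $h\,t^{1/4}$, which the inradius limits to $O(\kappa)$. The two restrictions give $h\approx\min\{1,\kappa t^{-1/4}\}$.

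## 4 Design Variants of FedFW+

### 4.1 Decaying dual steps

A natural repair is to let the dual step decay. Our lower bound extends to this variant.

**Theorem 4.** *Fix $\alpha\in[0,1/2)$ and run Algorithm 1 with $\sigma_t=\lambda_0t^{-\alpha}$. Then Theorem 2 holds with the bound*

$$
F(\bar x^t)-F^*\ge c\min\{t^{-\alpha},\ \kappa\,t^{-1/4-\alpha/2}\},
$$

*where the constants may also depend on $\alpha$. Up to round $T$, the multipliers have norm $O(\kappa)$.*

Both exponents are smaller than $1/2$, so none of these schedules retains the rate of FedFW.

### 4.2 Safeguarded dual steps

Theorem 3.1 of [2] gives CGAL an objective residual and a feasibility gap of order $t^{-1/2}$. It requires the multipliers to stay in a fixed ball, together with one of two rules:

- (a) $\sigma_t\le\lambda_0/(2\sqrt t)$;
- (b) $\sigma_t\le\lambda_0$, and the product of $\sigma_t$ and the squared infeasibility is at most a prescribed quantity of order $t^{-3/2}$.

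The multipliers are bounded in Theorem 3, and in Theorem 4 with $\kappa=\kappa_0$. Shrinking these examples by a constant factor puts the multipliers in any prescribed ball. Hence the exponent in (a) cannot be lowered, and the second condition in (b) cannot be dropped.

## 5 Conclusions

FedFW+ converges on every smooth convex problem, with worst-case residual $\Theta(\min\{1,\kappa t^{-1/4}\})$. Its constant dual step makes the worst case strictly worse than that of FedFW. An implementation that needs the rate $O(t^{-1/2})$ should keep the safeguards of CGAL.

Our results have three limitations. The hard domains are built for the purpose, and we do not know the exact rate on $\ell_1$ or nuclear-norm balls. We treat $\lambda_0$ as a constant, as [1] does, and do not study tuning it to the horizon. For $0<\alpha<1/2$, we prove only the lower bound.

## Appendix A. Convergence Analysis of FedFW+

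In this appendix, constants depend only on $n$ and $\lambda_0$, and matrices carry the Frobenius norm.

Let $X_t$, $S_t$ and $Y_t$ have columns $x_i^t$, $s_i^t$ and $y_i^t/\lambda_0$. Let every column of $X^*$ equal a minimizer $x^*$, and put $f(X)=\frac1{n\lambda_0}\sum_if_i(x_i)$. Let $\mathcal H$ be the space of matrices whose columns sum to zero. Denote by $U_t$ and $V_t$ the orthogonal projections of $X_t$ and $S_t$ onto $\mathcal H$. Both are $O(1)$, and

$$
Y_{t+1}=Y_t+U_t,\qquad (t+1)U_{t+1}=(t-1)U_t+2V_t. \tag{2}
$$

The matrix $S_t$ minimizes $\langle\nabla f(X_t)+Z_t,\cdot\rangle$ over $\mathcal D^n$, where

$$
Z_t=Y_t+\beta_tU_t,\qquad \beta_t=1+\sqrt{t+1}.
$$

For $Z\in\mathcal H$, define

$$
\Psi_t(Z)=\max_{S\in\mathcal D^n}\ \langle\nabla f(X_t)+Z,\ X^*-S\rangle .
$$

**Lemma 1.** *The function $\Psi_t$ is nonnegative, convex and $O(1)$-Lipschitz, and $|\Psi_{t+1}-\Psi_t|=O(1/t)$ uniformly on $\mathcal H$. For all $Z\in\mathcal H$,*

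$$
\Psi_t(Z_t)\le O(1)-\langle Z_t,V_t\rangle,\qquad
\Psi_t(Z_t)-\Psi_t(Z)\le-\langle Z_t-Z,V_t\rangle. \tag{3}
$$

*Moreover, $\|Y_t\|\le\kappa\,(\Psi_t(Y_t)+O(1))$.*

*Proof.* The function $\Psi_t$ is a maximum of affine functions with bounded slopes, and $S=X^*$ gives the value zero. Smoothness gives $\|\nabla f(X_{t+1})-\nabla f(X_t)\|=O(1/t)$, which bounds $\Psi_{t+1}-\Psi_t$.

For $Z\in\mathcal H$ we have $\langle Z,X^*-S_t\rangle=-\langle Z,V_t\rangle$. Since $S_t$ attains the maximum at $Z_t$, both inequalities in (3) follow.

For the last claim, let every column of $X^\circ$ be the center of the inscribed ball. The columns of $Y_t$ are parallel to the affine hull of $\mathcal D$. So if $Y_t\ne0$, the matrix $S=X^\circ-Y_t/(\kappa\|Y_t\|)$ is feasible. It gives $\Psi_t(Y_t)\ge\|Y_t\|/\kappa-O(1)$. ∎

**Lemma 2.** *We have $\Psi_t(Y_t)=O(1)$, $\|U_t\|=O(t^{-1/2})$ and $\|Z_t\|=O(\kappa)$.*

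*Proof.* Put $P_t=Y_t+tU_t$. By (2),

$$
P_{t+1}=P_t+2V_t,\qquad Y_{t+1}=\frac1t\sum_{j\le t}P_j .
$$

Let $t\ge3$, so that $\beta_t\le t$. Since $Y_{t+1}=Y_t+(Z_t-Y_t)/\beta_t$, convexity and (3) give

$$
\begin{aligned}
t\,\Psi_t(Y_{t+1})&\le(t-1)\Psi_t(Y_t)+\Psi_t(Z_t)+\Big(\frac t{\beta_t}-1\Big)\big(\Psi_t(Z_t)-\Psi_t(Y_t)\big)\\
&\le(t-1)\Psi_t(Y_t)-\langle P_t,V_t\rangle+O(1).
\end{aligned}
$$

Replacing $\Psi_t$ by $\Psi_{t+1}$ on the left costs $O(1)$. Also, $\frac14(\|P_{t+1}\|^2-\|P_t\|^2)=\langle P_t,V_t\rangle+O(1)$. Hence $(t-1)\Psi_t(Y_t)+\frac14\|P_t\|^2$ grows by at most a constant per round.

It follows that $\Psi_t(Y_t)=O(1)$ and $\|P_t\|=O(\sqrt t)$. By averaging, $\|Y_t\|=O(\sqrt t)$, so $U_t=(P_t-Y_t)/t=O(t^{-1/2})$. Lemma 1 gives $\|Y_t\|=O(\kappa)$, and $Z_t-Y_t=O(1)$. ∎

The next lemma shows that averages of $V_t$ over about $\sqrt t$ rounds are small. Set $M_4=0$ and

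$$
M_{t+1}=M_t+\frac2{\sqrt t}\,(V_t-M_t)\qquad(t\ge4). \tag{4}
$$

Each step is a convex combination, so $M_t=O(1)$.

**Lemma 3.** *We have $\sum_{t=4}^T\sqrt t\,\|M_t\|^2=O(T)$.*

*Proof.* By (2) and Lemma 2, $U_{t+1}-U_t=2V_t/t+O(t^{-3/2})$. Therefore

$$
Z_{t+1}-Z_t=U_t+\frac{2V_t}{\sqrt t}+O(1/t),\qquad
\sqrt{t+1}\,U_{t+1}-\sqrt t\,U_t=\frac{2V_t}{\sqrt t}+O(1/t). \tag{5}
$$

Define $\tilde Z_t=Z_t-\frac12(\sqrt t\,U_t+M_t)$. By (4) and (5), the terms in $V_t$ cancel in its increment:

$$
\tilde Z_{t+1}-\tilde Z_t=U_t+\frac{M_t}{\sqrt t}+O(1/t)=\frac2{\sqrt t}\,(Z_t-\tilde Z_t)+O(1/t).
$$

Thus, up to $O(1/t)$, the point $\tilde Z_{t+1}$ lies on the segment from $\tilde Z_t$ to $Z_t$. Convexity and Lemma 1 give

$$
\Psi_{t+1}(\tilde Z_{t+1})\le\Psi_t(\tilde Z_t)-\langle U_t,V_t\rangle-\frac{\langle M_t,V_t\rangle}{\sqrt t}+O(1/t).
$$

Expanding squares and using $\|U_t\|=O(t^{-1/2})$, we also have

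$$
\begin{aligned}
\tfrac14\big((t+1)\|U_{t+1}\|^2-t\|U_t\|^2\big)&=\langle U_t,V_t\rangle+O(1/t),\\
\tfrac14\big(\|M_{t+1}\|^2-\|M_t\|^2\big)&=t^{-1/2}\big(\langle M_t,V_t\rangle-\|M_t\|^2\big)+O(1/t).
\end{aligned}
$$

So $E_t=\Psi_t(\tilde Z_t)+\frac t4\|U_t\|^2+\frac14\|M_t\|^2$ satisfies

$$
t^{-1/2}\|M_t\|^2\le E_t-E_{t+1}+O(1/t).
$$

Since $\tilde Z_t-Y_t=O(1)$, Lemmas 1 and 2 give $0\le E_t=O(1)$. Multiplying by $t$ and summing proves the claim. ∎

### A.1 Proof of Theorem 1

Let $e_t=f(X_t)-f(X^*)$. Smoothness, the optimality of $S_t$ and convexity give

$$
e_{t+1}\le(1-\eta_t)e_t-\eta_t\langle Z_t,V_t\rangle+O(\eta_t^2).
$$

Multiplying by $t(t+1)/2$ and summing, we obtain

$$
\frac{T(T+1)}2\,e_{T+1}\le-\sum_{t=4}^Tt\,\langle Z_t,V_t\rangle+O(T).
$$

By (4), $tV_t=tM_t+\frac12t^{3/2}(M_{t+1}-M_t)$. By (5) and Lemma 2, $\|t^{3/2}Z_t-(t-1)^{3/2}Z_{t-1}\|=O(\kappa t)$. Summation by parts therefore gives

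$$
\Big|\sum_{t=4}^Tt\,\langle Z_t,V_t\rangle\Big|\le O(\kappa)\Big(T^{3/2}+\sum_{t=4}^Tt\,\|M_t\|\Big).
$$

By Cauchy–Schwarz and Lemma 3,

$$
\sum_{t=4}^Tt\,\|M_t\|\le\Big(\sum_{t=4}^T\sqrt t\,\|M_t\|^2\Big)^{1/2}\Big(\sum_{t=4}^Tt^{3/2}\Big)^{1/2}=O(T^{7/4}).
$$

Hence $e_t\le O(\kappa t^{-1/4})$. The gradients are bounded, so $F(\bar x^t)-F^*\le\lambda_0e_t+O(\|U_t\|)$. The residual is also at most $1$, and the consensus bound is part of Lemma 2. ∎

## Appendix B. Building a Problem from a Trajectory

Fix $\alpha\in[0,1/2)$, and let $I$ be $\{1,\dots,T\}$ or $\mathbb N$. A *track* is a sequence $a_1,a_2,\dots$ in a Euclidean space $E$, together with *heights* $h_t\ge0$. Set $u_1=0$ and

$$
u_t=t^\alpha(a_{t-1}-a_t)\ \ (t\ge2),\qquad w_t=a_t-\sqrt{t+1}\,u_t,\qquad s_t=\frac{(t+1)u_{t+1}-(t-1)u_t}2. \tag{6}
$$

The last equation says that $u_{t+1}=(1-\eta_t)u_t+\eta_ts_t$. In the problem we build, client 1 will maximize $\langle s,w_t\rangle-h$ over $(s,h)\in\mathcal D$, and the intended answer is $(s_t,h_t)$.

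Put $s_\infty=0$ and $h_\infty=0$. For $t\in I$ and $j\in I\cup\{\infty\}$, define the *margins*

$$
\Delta^\pm(j,t)=\big(\langle s_t,w_t\rangle-h_t\big)-\big(\langle\pm s_j,w_t\rangle-h_j\big).
$$

If we take the direct sum of two tracks and add their heights, their margins add. Scaling a track by $M$, with heights scaled by $M^2$, multiplies its margins by $M^2$.

**Lemma 4 (Realization).** *Let $K,Q\ge1$ and $t_0\in\mathbb N$. Suppose that a track satisfies, for all $t\in I$ and $j\in I\cup\{\infty\}$:*

1. *$\|a_1\|,\|s_t\|,h_t\le Q$ and $\|a_t\|,\|w_t\|\le QK$;*
2. *$\Delta^\pm(j,t)\ge-Q$, and $\Delta^\pm(j,t)\ge0$ whenever $\min\{j,t\}>t_0$.*

*Then there are a problem in $\mathcal P(\kappa_0K)$, with two clients, linear losses and dimension $\dim E+2$, and a starting point with the following property. In all rounds $t\in I$, Algorithm 1 with $\sigma_t=\lambda_0t^{-\alpha}$ has unique LMO answers, multipliers of norm $O(K)$, and*

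$$
F(\bar x^t)-F^*\ge c\,\min\big(\{1\}\cup\{h_j:t_0<j\le t\}\big).
$$

*The constants depend only on $Q,t_0,\alpha$ and $\lambda_0$.*

*Proof.* **(a) A scalar track with positive margins.** Take $s_t=q^t$ for some $q\in(0,1)$. Define $u_t$ by its recursion, and let $a_t=a_1-\sum_{j\le t}j^{-\alpha}u_j$. Then $u_t=O(t^{-2})$, so $a_t$ and $w_t$ are bounded. We choose $a_1$ so large that all $w_t$ are positive.

We have

$$
w_t-w_{t+1}=\big((t+1)^{-\alpha}+\sqrt{t+2}\big)u_{t+1}-\sqrt{t+1}\,u_t,
$$

which is positive if $u_t/u_{t+1}\le1+(t+1)^{-1/2-\alpha}$. Since $u_t/u_{t+1}\le1+2/(t-1)$ and $\alpha<1/2$, this holds for all $t\ge t_1$, where $t_1$ depends only on $\alpha$. For $t<t_1$ we have $u_t/u_{t+1}\le q^{-t_1}$, so it holds once $q$ is close enough to $1$. Fix such a $q$. Then $s_t$ and $w_t$ are both strictly decreasing.

Define

$$
\bar w_k=\frac{w_k+w_{k+1}}2,\qquad h_t=\sum_{k\ge t}\bar w_k(s_k-s_{k+1}),\qquad d_k=\frac{(w_k-w_{k+1})(s_k-s_{k+1})}2>0 .
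$$

For $t<j\le\infty$,

$$
\Delta^+(j,t)=\sum_{t\le k<j}(w_t-\bar w_k)(s_k-s_{k+1})\ge d_t .
$$

For $j<t$,

$$
\Delta^+(j,t)=\sum_{j\le k<t}(\bar w_k-w_t)(s_k-s_{k+1})\ge d_j .
$$

Finally, $\Delta^-(j,t)\ge\Delta^+(\infty,t)+h_j$, and $h_j\ge d_j$ for finite $j$. So every margin other than $\Delta^+(t,t)$ is at least $d_{\min\{j,t\}}$.

Scale this track so that $d_k\ge Q+1$ for all $k\le t_0$, and take its direct sum with the given track. From now on, the notation refers to the sum. For each $t\in I$, its margins other than $\Delta^+(t,t)$ are bounded below by a positive number independent of $j$. Its heights are at least $1$ for $j\le t_0$.

**(b) The problem.** First let $\lambda_0=1$. Choose $W=O(K)$ with $W\ge1$ and $W\ge\|w_t\|$ for all $t\in I$. Let $\mathcal D$ be the closed convex hull of

- the points $(\pm s_j,h_j)$ for $j\in I\cup\{\infty\}$, and
- the ball of radius $1/W$ centered at $(0,2)$.

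The function $(s,h)\mapsto\langle s,w_t\rangle-h$ is negative on this ball, and it equals $\Delta^+(\infty,t)>0$ at $(s_t,h_t)$. By (a), its unique maximizer over $\mathcal D$ is $(s_t,h_t)$.

Take the losses

$$
f_1(s,h)=2h-2\langle a_1,s\rangle,\qquad f_2(s,h)=2h+2\langle a_1,s\rangle,
$$

and start from $x^1=(0,h_1)$. Then $F(s,h)=2h$ and $F^*=0$. We claim that

$$
x_1^t=(u_t,\bar h_t),\qquad x_2^t=(-u_t,\bar h_t),
$$

where $\bar h_t$ is a convex combination of $h_1,\dots,h_t$.

This holds at $t=1$. If it holds up to round $t$, then $y_1^{t+1}=-y_2^{t+1}=(a_1-a_t,0)$ by (6). Hence $g_1^t=(-w_t,1)$ and $g_2^t=(w_t,1)$. Since $\mathcal D$ is symmetric under $s\mapsto-s$, the LMO answers are $(s_t,h_t)$ and $(-s_t,h_t)$. This proves the claim for $t+1$. The residual is therefore $2\bar h_t$.

**(c) Normalization.** For general $\lambda_0$, multiply $\mathcal D$ by $r>0$ and both gradients by $\lambda_0r$. The iterates scale by $r$, the multipliers and LMO queries by $\lambda_0r$, and the residual by $\lambda_0r^2$. A small enough constant $r$ makes the diameter and the gradient norms at most $1$. The inradius is at least $r/W$. ∎

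The next track provides margins of order $t^{-1/2}$ at zero height.

**Lemma 5 (Zigzag track).** *Let $\xi_1,\xi_2,\dots\in\mathbb R^d$ be unit vectors with nonnegative entries, and put $\xi_\infty=0$. Let $v_t\in(\mathbb R^d)^3$ equal $\xi_t$ in block $t\bmod3$ and zero in the other blocks. The track $a_t=t^{-1-\alpha}v_t$ with $h_t=0$ has $a_t,s_t,w_t=O(1)$. If $t_0$ is large enough and $\min\{j,t\}>t_0$, then*

$$
\begin{aligned}
\Delta^+(j,t)&\ge t^{-1/2}\big(1-\langle\xi_j,\xi_t\rangle-C\alpha/t_0\big),\\
\Delta^-(j,t)&\ge t^{-1/2}\big(1-\langle\xi_j,\xi_{t-1}\rangle-C\alpha/t_0\big).
\end{aligned}
$$

*The constant $C$ is absolute, and the threshold for $t_0$ depends only on $\alpha$.*

*Proof.* For $t\ge2$, (6) gives $w_t=A_tv_t-B_tv_{t-1}$ and $s_t=\hat s_t+O(\alpha/t)$, where

$$
A_t=\frac1{t^{1+\alpha}}+\frac{\sqrt{t+1}}t,\qquad B_t=\frac{t^\alpha\sqrt{t+1}}{(t-1)^{1+\alpha}},\qquad \hat s_t=v_t-\frac{v_{t-1}+v_{t+1}}2 .
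$$

Since $A_t-B_t=t^{-1-\alpha}-O(t^{-3/2})$, we have $A_t\ge B_t\ge t^{-1/2}$ for large $t$.

Three consecutive vectors $v_j$ lie in different blocks. Hence $\langle\hat s_t,w_t\rangle=A_t+B_t/2$, and $-\frac12\le\langle\hat s_j,v_k\rangle\le\langle\xi_j,\xi_k\rangle$ for all $k$. It follows that

$$
\langle\hat s_j,w_t\rangle\le A_t\langle\xi_j,\xi_t\rangle+\frac{B_t}2,\qquad
-\langle\hat s_j,w_t\rangle\le\frac{A_t}2+B_t\langle\xi_j,\xi_{t-1}\rangle .
$$

These bounds also hold for $\hat s_\infty=0$. Subtract them from $A_t+B_t/2$. Replacing $\hat s$ by $s$ changes each margin by $O(\alpha t^{-1/2}/t_0)$. ∎

## Appendix C. The Worst-Case Lower Bound

### C.1 Proof of Theorems 2 and 4

Theorem 2 is the case $\alpha=0$ of Theorem 4. Let $K\ge1$, and put

$$
\gamma=\frac14-\frac\alpha2>0,\qquad H(t)=\min\{t^{-\alpha},\ Kt^{-1/4-\alpha/2}\}.
$$

Then $H$ is nonincreasing and $t^{\gamma-1/2}\le H(t)\le1$. Constants below do not depend on $K$, on $T$, or on the number $\delta\in(0,1]$ chosen in part (c).

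**(a) One oscillation for each time scale.** For each power of two $N$ with $8\le N\le T$, set

$$
\rho=\min\{K,N^\gamma\},\qquad \theta=(\rho N^\gamma)^{-1/2},\qquad \omega=\theta N^{-1/2-\alpha},\qquad \mu=\tfrac12\omega^2N^{1+\alpha}.
$$

These choices give

$$
\omega\le\theta\le N^{-\gamma/2},\qquad \frac1N\le\theta\omega,\qquad \mu\rho^2=\tfrac12H(N),\qquad \mu\rho^2\theta^2=\tfrac12N^{-1/2}. \tag{7}
$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $[1/2,4]$ and equals $1$ on $[1,2]$. In the plane $\mathbb C$, consider the track $a_t=a(t)$ given by

$$
a(t)=\delta\rho\,\chi(t/N)\,e^{\mathrm i\phi(t)},\qquad \phi'(t)=\omega\,(N/t)^{(1+\alpha)/2},\qquad h_t=\frac{|s_t|^2}{2\mu}.
$$

Its vectors $s_t$ and $w_t$ vanish unless $N/2-1\le t\le4N+1$.

On this range, (7) gives $a^{(k)}=O(\delta\rho\omega^k)$ for $k\le3$, and $a''=-(\phi')^2a+O(\delta\rho\omega/N)$. By (6) and Taylor's formula,

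$$
\begin{aligned}
w_t&=a(t)+O(N^{1/2+\alpha}\delta\rho\omega),\\
s_t&=-\tfrac12t^{1+\alpha}a''(t)+O(N^{1+\alpha}\delta\rho\omega^3)+O(N^\alpha\delta\rho\omega).
\end{aligned}
$$

Since $\frac12t^{1+\alpha}\phi'(t)^2=\mu$, (7) reduces these estimates to

$$
w_t=a(t)+O(\delta\rho\theta),\qquad s_t=\mu\big(a(t)+O(\delta\rho\theta)\big). \tag{8}
$$

Let $R(s,w)=|s-\mu w|^2/(2\mu)$. Completing the square shows that the margins of this track are

$$
\Delta^\pm(j,t)=R(\pm s_j,w_t)-R(s_t,w_t).
$$

The first term is nonnegative. By (7) and (8), $R(s_t,w_t)=O(\delta^2N^{-1/2})$.

**(b) Summing the oscillations.** Take the direct sum of these tracks over $N$. Only $O(1)$ of them are nonzero at any time. So the sum has $s_t,h_t=O(1)$ and $a_t,w_t=O(K)$, and all its margins satisfy

$$
\Delta^\pm(j,t)\ge-C_0\delta^2t^{-1/2}. \tag{9}
$$

For large $t\le T$, choose $N$ with $N\le t-1<2N$. In this plane, $|a(t)|=\delta\rho$ and $a(t-1)=a(t)+O(\delta\rho\theta)$, and $\theta$ is small. By (8), both its height at time $t$ and $R(-s_{t-1},w_t)$ are at least $c\,\delta^2\mu\rho^2$. Hence the sum satisfies

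$$
h_t\ge c_0\delta^2H(t),\qquad \Delta^-(t-1,t)\ge c_0\delta^2t^{\gamma-1/2}-C_0\delta^2t^{-1/2}. \tag{10}
$$

**(c) Adding the zigzag.** By the Gilbert–Varshamov bound, there are $T+1$ binary words of length $O(\log T)$ with pairwise relative distance at least $1/4$. Replace each bit by $(1,0)$ or $(0,1)$, and normalize. This gives nonnegative unit vectors $\xi_1,\dots,\xi_{T+1}$ with pairwise inner products at most $3/4$.

Add the track of Lemma 5 for these vectors, and fix $\delta$ with $C_0\delta^2\le1/8$. Let $t_0$ be a large constant and let $\min\{j,t\}>t_0$. There are three cases.

- The margin $\Delta^+(t,t)$ is zero.
- For $\Delta^-(t-1,t)$, the zigzag contributes at least $-t^{-1/2}/8$. By (10), the total is nonnegative when $t_0$ is large.
- For every other margin, the zigzag contributes at least $t^{-1/2}/8$. By (9), the total is nonnegative.

Without the restriction on $j$ and $t$, the margins are bounded below by a constant, by (9) and Lemma 5. So Lemma 4 applies, with $Q$ and $t_0$ independent of $K$ and $T$.

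The dimension is $O(\log T)$. By (10), the residual is at least $cH(t)$ for all $t\le T$. Taking $K=\kappa/\kappa_0$ completes the proof. ∎

## Appendix D. A Fixed Problem with Rate $t^{-1/4}$

In fixed dimension, the vectors $\xi_t$ cannot all be well separated. We compensate in two ways. The oscillating part of $s_t$ is held constant on blocks of about $\sqrt t$ rounds, and it follows a curve that avoids close returns. The zigzag then only has to distinguish nearby blocks.

### D.1 Proof of Theorem 3

Here $\alpha=0$. With $b_t=ta_t$, equation (6) reads

$$
s_t=-\tfrac12(b_{t+1}-2b_t+b_{t-1}),\qquad w_t=a_t+\sqrt{t+1}\,(a_t-a_{t-1})\qquad(t\ge2).
$$

**(a) A curve without close returns.** Let $\omega_0=1$. Choose $\omega_1,\dots,\omega_4\in[1,2]$ and $c_1>0$ such that

$$
\max_\ell\ \operatorname{dist}(q\omega_\ell,\mathbb Z)\ge c_1q^{-3/10}\qquad\text{for all integers }q\ge1. \tag{11}
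$$

Such a choice exists for small $c_1$, since the excluded set has measure at most $\sum_q(2c_1)^4q^{-6/5}<1$.

View $\mathbb C^5$ as $\mathbb R^{10}$. For a constant $J\ge1$ to be fixed later, put

$$
\Lambda=\operatorname{diag}(\omega_\ell),\qquad \zeta(t)=\tfrac1{\sqrt5}\big(e^{\mathrm i\omega_\ell t^{3/8}}\big)_{\ell=0}^4,\qquad \rho(t)=1+Jt^{-1/4},\qquad \hat b(t)=t\rho(t)\Lambda^{-1}\zeta(t),
$$

with $\hat b(0)=0$. Write $\theta=t^{-1/8}$ and $\nu(t)=\frac9{128}t^{-1/4}$. We take $t$ so large that $J\theta\le1$. The implied constants below are then independent of $J$.

The vector $\zeta$ has unit norm, and $\zeta'=\frac38t^{-5/8}\,\mathrm i\Lambda\zeta$ is orthogonal to it. Differentiating $\hat b$ twice gives

$$
-\tfrac12\hat b''(\tau)=\nu(t)\,\Lambda\big(\zeta(t)+O(\theta)\big)\qquad\text{for }\tau=t+O(\sqrt t). \tag{12}
$$

**(b) Making $s_t$ constant on blocks.** Let $I_k=\{k^2,\dots,k^2+2k\}$, with center $\tau_k=k^2+k$. Let $b^{\rm lin}$ be the piecewise linear interpolant of $\hat b$ at $\tau_0,\tau_1,\dots$, and let $\Gamma_k$ be its change of slope at $\tau_k$. For $t\in I_k$ and $k\ge1$, define the quadratic spline

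$$
b_t=b^{\rm lin}(t)+\Gamma_k\,\frac{(k-|t-\tau_k|)(k-|t-\tau_k|+1)}{4k+2},\qquad a_t=\frac{b_t}t .
$$

The added term spreads the second difference $\Gamma_k$ evenly over $I_k$. Thus $s_t=-\Gamma_k/(4k+2)$ for all $t\in I_k$.

Since $\tau_{k+1}-\tau_{k-1}=4k+2$, the vector $-s_t$ is a second divided difference of $\hat b$. So $s_t$ is a weighted average of $-\hat b''/2$ over $[\tau_{k-1},\tau_{k+1}]$. By (12),

$$
\tilde s_t:=\Lambda^{-1}s_t=\nu(t)\big(\zeta(t)+O(\theta)\big). \tag{13}
$$

The blocks have length $O(\sqrt t)$, and $\hat b''=O(\theta^2)$. Hence the error $b_t-\hat b(t)$ is $O(t\theta^2)$, and its first difference is $O(\sqrt t\,\theta^2)$. This error contributes $O(\theta^2)$ to $w_t$, so

$$
\tilde w_t:=\Lambda w_t=\rho(t)\zeta(t)+\sqrt t\,\zeta'(t)+O(\theta^2).
$$

The middle term is $O(\theta)$ and is orthogonal to $\zeta(t)$. Therefore

$$
\|\tilde w_t\|=\rho(t)+O(\theta^2),\qquad \frac{\tilde w_t}{\|\tilde w_t\|}=\zeta(t)+O(\theta). \tag{14}
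$$

**(c) Heights and margins.** Let $\mu=9/(128J)$, so that $\nu=\mu(\rho-1)$. Set

$$
h_t=\|\tilde s_t\|+\frac{\|\tilde s_t\|^2}{2\mu}.
$$

By (13), $h_t\ge\nu(t)/2$ for large $t$. Since $\langle s_j,w_t\rangle=\langle\tilde s_j,\tilde w_t\rangle$, completing the square gives $\Delta^\pm(j,t)=R(\pm\tilde s_j,\tilde w_t)-R(\tilde s_t,\tilde w_t)$, where now

$$
R(s,w)=\big(\|s\|\|w\|-\langle s,w\rangle\big)+\frac{\big(\|s\|-\mu(\|w\|-1)\big)^2}{2\mu}. \tag{15}
$$

Both terms are nonnegative. By (13) and (14),

$$
R(\tilde s_t,\tilde w_t)=O(\theta^4+\theta^6/\mu+\mu\theta^4)\le C_1t^{-1/2},
$$

with $C_1$ independent of $J$. So for large $t$, every margin is at least $-C_1t^{-1/2}$.

We next determine which margins can be negative when $\min\{j,t\}>t_0$ and $t_0$ is large.

*Distant times.* Suppose that $j\notin[t/2,2t]$, which includes $j=\infty$. For finite $j$ we have $\|\tilde s_j\|=\nu(j)(1+O(j^{-1/8}))$. Also, $\mu(\|\tilde w_t\|-1)=\nu(t)(1+O(1/J))$. For large $J$ and $t_0$, the second term of (15) is therefore at least

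$$
\frac{(\nu(t)/10)^2}{2\mu}=c_2J\,t^{-1/2},
$$

where $c_2>0$ is absolute. Fix $J$ large enough that also $c_2J\ge C_1$. Then the margin is nonnegative.

*Comparable times.* Suppose that $j\in[t/2,2t]$ and $\Delta^\pm(j,t)<0$. The first term of (15) is then less than $C_1\theta^4$. By (13) and (14), this forces $\|\pm\zeta(j)-\zeta(t)\|=O(\theta)$.

Put $z=(j^{3/8}-t^{3/8})/\pi$. Then $\operatorname{dist}(z\omega_\ell,\mathbb Z)=O(\theta)$ for every $\ell$. Let $q$ be the integer nearest to $z$. Since $\omega_0=1$, we get $|z-q|=O(\theta)$, and so $\operatorname{dist}(q\omega_\ell,\mathbb Z)=O(t^{-1/8})$ for every $\ell$.

If $q\ne0$, then $|q|\le t^{3/8}$ and (11) give $c_1t^{-9/80}=O(t^{-10/80})$, which is false for large $t$. Hence $q=0$ and $z=O(\theta)$. It follows that the sign is $+$ and that $|j-t|=O(\sqrt t)$.

The block indices of $j$ and $t$ therefore differ by less than a constant integer $m\ge2$. They are not equal, because $\Delta^+(j,t)=0$ within a block.

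**(d) Adding the zigzag.** For $t\in I_k$, let

$$
\xi_t=(\cos\psi_k,\sin\psi_k),\qquad \psi_k=\frac{\pi}{2m}\,(k\bmod m).
$$

Add the track of Lemma 5 in $\mathbb R^6$, scaled by a constant $M$ with $M^2\big(1-\cos\frac\pi{2m}\big)\ge C_1$.

Since $\alpha=0$, all its margins with $\min\{j,t\}>t_0$ are nonnegative. Whenever such a margin in (c) is negative, the sign is $+$ and $\xi_j\ne\xi_t$. The zigzag then contributes at least $C_1t^{-1/2}$. So all total margins with $\min\{j,t\}>t_0$ are nonnegative.

All the sequences involved are bounded, so Lemma 4 applies with $I=\mathbb N$ and $K=1$. It gives a problem in dimension $10+6+2=18$, with bounded multipliers and residual at least $c\,t^{-1/4}$ for all $t$. Theorem 1 gives the matching upper bound. ∎
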